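\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{Assumption}{Assumption}
\newcommand{\Real}{\mathbb R}
\newcommand{\CalH}{\mathcal H}
\newcommand{\CalO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}

\title{\bf Optimal Sparse Kernel Approximation beyond Tensor Products: Compactly Supported Orthogonal Features for Elliptic Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropic optimal features expand a kernel exactly in orthogonal, compactly supported functions, and only $\CalO(\log^D M)$ of the first $M$ are non-zero at any point of $[0,1]^D$. Their construction requires a product of one-dimensional Sturm--Liouville kernels. We prove that features with the same properties exist for the Green's function of every symmetric coercive elliptic operator of order $2m>D$, with merely bounded measurable coefficients. This class contains the isotropic Mat\'ern kernels of integer order and their non-stationary versions. The first $M$ features attain the optimal approximation rate without logarithmic loss, and hence the minimax learning rate. We also determine the optimal sparsity of every isotropic Mat\'ern kernel in dimension $D\ge2$. For uniform error $\eps$ and features supported on cubes, it is $\Theta(\log^D(1/\eps))$ if the kernel is Markov and $\Theta(\log^{D+1}(1/\eps))$ otherwise. Arbitrary convex supports do not lower these exponents.
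\end{abstract}

\section{Introduction}
A kernel method becomes a linear method once the kernel is replaced by an inner product of feature vectors, $k(x,x')\approx z(x)^{\mathsf T}z(x')$. Two numbers govern the cost of the resulting problem. The length $M$ of $z(x)$ is the number of parameters. The number of non-zero entries of $z(x)$ is the cost of storing a data point, predicting at it, or taking a gradient step on it. For Fourier features \cite{RR} and Nystr\"om features \cite{WS} the two numbers coincide.

Ding, Tuo and Shahrampour \cite{DTS} showed that they can be very far apart. Their entropic optimal features (EOF) form an orthogonal basis of the reproducing kernel Hilbert space (RKHS), have compact and nested supports, and leave only $\CalO(\log^DM)$ non-zero entries in $z(x)$. The mechanism is one-dimensional: a Sturm--Liouville equation has just two independent solutions, which can be glued into a hat function. Higher dimensions are reached by tensor products, and the extension to other kernels is left open in \cite{DTS}.

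The natural candidates are Green's functions of elliptic partial differential operators, such as the Mat\'ern kernels of spatial statistics \cite{LRL}. Here the solution spaces are infinite-dimensional and gluing fails. The known orthogonal bases decay but are not compactly supported \cite{BJR,OS}, and there is a non-existence theorem for compactly supported ones of wavelet form in the case of the planar Laplacian \cite{Lem}. The sparsest approximate factorization of which we are aware has $\CalO(\log N\log^D(N/\eps))$ non-zeros per point on $N$ quasi-uniform points \cite{SSO}, one logarithm more than EOF.

\subsection{Our Contributions}
We show that the product structure is unnecessary. For every kernel whose RKHS inner product is local and equivalent to a Sobolev inner product, we construct an exactly orthonormal basis supported on nested boxes (Theorem~\ref{thm:basis}). We assume neither stationarity nor regularity of the coefficients. The first $M$ features approximate at the same rate as the first $M$ eigenfunctions, and only $\CalO(\log^DM)$ of them are non-zero at any point (Theorem~\ref{thm:design}). Learning with them achieves the minimax rate (Theorem~\ref{thm:gen}).

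We then show that the exponent $D$ is sharp and that, within the Mat\'ern family, it characterizes the Markov kernels. Every other Mat\'ern kernel has exponent exactly $D+1$ (Theorem~\ref{thm:matern}). For example, the Euclidean Laplace kernel $e^{-\|x-x'\|_2}$ has exponent $3$ both in the plane and in space. The lower bounds allow any number of features with any convex supports.

Earlier work, and the ideas we take from it, are discussed in Section~\ref{sec:lit}. The proofs are in the supplementary material.

\section{Preliminaries on Kernel Methods}
Throughout, $X=[0,1]^D$ with $D\ge2$, and $B(z,r)=\{x\in X:\|x-z\|_\infty\le r\}$ is the \emph{box} of radius $r$ about $z$. Constants $C,c>0$ depend only on the kernel (including $D$) and may change from line to line. We write $\CalH_k$ for the RKHS of $k$ and $H^m(X)$ for the Sobolev space of order $m$.

If $\{\phi_i\}$ is an orthonormal basis of $\CalH_k$, then
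\begin{equation}\label{eq:exp}
k(x,x')=\sum_i\phi_i(x)\phi_i(x').
\end{equation}
Keeping $M$ terms gives a feature map $z(x)=[\phi_i(x)]_{i\le M}$. Orthonormality gives $\|w^{\mathsf T}z\|_k=\|w\|_2$, so the RKHS penalty is the ordinary ridge penalty.

A feature map has \emph{overlap} $s$ with respect to sets $E_i$ if its $i$-th feature vanishes on $X\setminus E_i$ and no point of $X$ lies in more than $s$ of these sets. In particular, $z(x)$ then has at most $s$ non-zero entries. The \emph{uniform error} of the map is $\sup_{x,x'\in X}|k(x,x')-z(x)^{\mathsf T}z(x')|$.

\section{Kernel Feature Construction}
Following \cite{DTS}, we look for a basis with three properties.
\begin{enumerate}
\item Compact support: each feature vanishes outside an assigned box.
\item Nested support: each assigned box is a finite union of boxes of the next level.
\item Orthogonality: the features are orthonormal in $\CalH_k$.
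\end{enumerate}
We replace the Sturm--Liouville product condition of \cite{DTS} by the following.

\begin{condition}\label{cond}
For some integer $m>D/2$:
\begin{enumerate}
\item[(a)] $\CalH_k\subseteq H^m(X)$, and the two norms are equivalent on $\CalH_k$;
\item[(b)] $\chi f\in\CalH_k$ whenever $f\in\CalH_k$ and $\chi\in C^\infty(X)$;
\item[(c)] $\langle f,g\rangle_k=0$ whenever $f$ and $g$ have disjoint supports.
\end{enumerate}
We write $\nu=m-D/2$.
\end{condition}

Part (c) is the analytic form of the Markov property of a Gaussian field \cite{Pitt}. The condition holds for the Green's function of any symmetric coercive form
\[
\langle f,g\rangle_k=\sum_{|\beta|,|\beta'|\le m}\int a_{\beta\beta'}(x)\,\partial^\beta f\,\partial^{\beta'}g\,dx,\qquad a_{\beta\beta'}\in L^\infty,
\]
with natural boundary conditions on $X$, or with Dirichlet conditions on an arbitrary open subset of $(0,1)^D$. Mat\'ern kernels on $\Real^D$ are treated in Section~\ref{sec:matern}.

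Let $h_l=2^{-l}$. For $l\ge1$, each grid point $z\in h_l\mathbb Z^D\cap X$ is the center of a \emph{cell} of level $l$,
\[
Q=\{x\in X:\|x-z\|_\infty<h_l\}.
\]
The \emph{color} of the cell is the parity vector of $z/h_l$. There are $2^D$ colors, and cells with the same level and color are disjoint. Level $0$ has the single cell $Q_0=X$. We list all cells as $Q_0,Q_1,\dots$, by level and then by color, and write $l_t$ and $z_t$ for the level and center of $Q_t$. Put
\[
Q_t^*=B(z_t,2^{D+3}h_{l_t}).
\]
Each point lies in boundedly many of these boxes per level. They also satisfy property 2, since $Q_t^*$ is the union of the next-level boxes centered in $B(z_t,2^{D+2}h_{l_t})$.

\begin{theorem}\label{thm:basis}
Suppose $k$ satisfies Condition~\ref{cond}. Then $\CalH_k$ has an orthonormal basis $\{\phi_{t,a}\}$, indexed by $a\ge1$ and by the cells $Q_t$ on which $k(x,x)$ is not identically zero, such that
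\begin{equation}\label{eq:decay}
\supp\phi_{t,a}\subseteq Q_t^*,\qquad
\|\phi_{t,a}\|_\infty\le C\,2^{-\nu l_t}\exp\big(-c\,a^{1/(D-1)}\big).
\end{equation}
\end{theorem}

Thus a cell carries a rapidly decaying sequence of features where EOF has a single hat. Theorem~\ref{thm:matern} below implies that the exponent $1/(D-1)$ cannot be increased in general.

To describe the construction, let $P_t$ be the orthogonal projection onto the functions supported in $Q_t$, and consider
\begin{equation}\label{eq:Phi}
\Phi_t=\cdots(I-P_{t+2})(I-P_{t+1})P_t .
\end{equation}
The factor $I-P_u$ replaces a function inside $Q_u$ by the solution of the homogeneous equation with the same boundary data. So the range of $\Phi_t$ stays near $Q_t$, and a telescoping sum gives $\sum_t\Phi_t\Phi_t^*=I$.

For a Sturm--Liouville kernel, using only the cells with odd index, $\Phi_t$ has rank one for $t\ge1$, and its range is the hat function of \cite{DTS}. When $D\ge2$, disjoint cells leave behind arbitrary data on their common faces, and the corresponding operator is not even compact. We prove that one sweep through all $2^D$ overlapping colors removes these data, up to an operator with singular values $\exp(-ca^{1/(D-1)})$. This yields a tight frame. It becomes an orthonormal basis when the energy removed by each sweep is stored in small hat functions set aside in advance.

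\section{Optimal Design}
The bound \eqref{eq:decay} suggests keeping more features in the coarser cells. For a large constant $\kappa$, define
\begin{equation}\label{eq:Sn}
S_n=\{(t,a):\ l_t\le n,\ a\le a_{l_t}\},\qquad a_l=\big\lceil(\kappa(n-l+1))^{D-1}\big\rceil .
\end{equation}
Order the basis so that every $S_n$ is an initial segment. Let $z_M$ consist of the first $M$ features, and let $\mathcal P_M$ be the orthogonal projection of $\CalH_k$ onto their span.

\begin{theorem}\label{thm:design}
Suppose $k\ne0$ satisfies Condition~\ref{cond}. For every $M\ge2$, the map $z_M$ has overlap at most $C\log^DM$ with respect to the boxes $Q_t^*$, and
\[
\sup_{x,x'}|k(x,x')-z_M(x)^{\mathsf T}z_M(x')|\le CM^{-2\nu/D},\qquad
\|f-\mathcal P_Mf\|_{L^2}\le CM^{-m/D}\|f\|_k .
\]
\end{theorem}

For the Green's functions above, the second rate is the Kolmogorov width of a Sobolev ball \cite{Pinkus}, so no $M$ features do better. The first is the order of the eigenvalue tail $\sum_{j>M}\lambda_j$, so no truncation of an expansion \eqref{eq:exp} does better.

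\begin{corollary}\label{cor:rank}
If $E,E'\subset X$ are at positive distance, then $k$ has an approximation of rank $\CalO(\log^{D-1}(1/\eps))$ with uniform error $\eps$ on $E\times E'$.
\end{corollary}
\begin{proof}
Use $S_n$ with $n\asymp\log(1/\eps)$. The number of boxes $Q_t^*$ that meet both sets is finite and independent of $n$, and each carries $\CalO(n^{D-1})$ features of $S_n$.
\end{proof}

\subsection{Algorithm: Sparse Elliptic Features}
The features depend on the kernel but not on the data. Once they are available, Algorithm~\ref{alg} evaluates the feature map.

\begin{algorithm}[h]
\caption{Sparse Elliptic Features}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} a point $x$ and a level $n$
\FOR{$l=0$ {\bfseries to} $n$}
\FOR{each cell $Q_t$ of level $l$ with $x\in Q_t^*$}
\STATE output the entries $\phi_{t,a}(x)$, $a=1,\dots,a_l$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

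{\bf Cost in Regression:} For any $N$ inputs, the feature matrix has $\CalO(N\log^DM)$ non-zeros, and the normal equations are assembled from it in $\CalO(N\log^{2D}M)$ operations. These are the counts of \cite{DTS}. Unlike EOF, our features are defined through local boundary value problems and have no closed form. We do not analyze the cost of precomputing them, and our constants grow rapidly with $D$.

\subsection{Optimal Sparsity of Mat\'ern Kernels}\label{sec:matern}
The isotropic Mat\'ern kernel of smoothness $\nu>0$ is
\begin{equation}\label{eq:matern}
k_\nu(x,x')=\frac1{\Gamma(\nu)}\int_0^\infty t^{\nu-1}e^{-t}\,e^{-\|x-x'\|_2^2/4t}\,dt .
\end{equation}
Its spectral density is proportional to $(1+\|\xi\|_2^2)^{-\alpha}$, where $\alpha=\nu+D/2$ is its \emph{order}. It is Markov exactly when $\alpha$ is an integer.

\begin{theorem}\label{thm:matern}
Let $e=D$ if $\nu+D/2$ is an integer, and $e=D+1$ otherwise. For all sufficiently small $\eps$, the following hold for $k_\nu$ on $X$.
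\begin{enumerate}
\item[(i)] There is a map with $\CalO(\eps^{-D/2\nu})$ features, uniform error at most $\eps$, and overlap at most $C\log^e(1/\eps)$ with respect to cubes.
\item[(ii)] Every feature map with uniform error at most $\eps$ has overlap at least $c\log^e(1/\eps)$ with respect to cubes.
\item[(iii)] Every such map has overlap at least $c\big(\log(1/\eps)/\log\log(1/\eps)\big)^e$ with respect to convex sets.
\end{enumerate}
\end{theorem}

Parts (ii) and (iii) assume neither orthogonality nor a bound on the number or size of the features. Part (iii) covers the thin boxes of sparse grids and the cells of random partitions by hyperplanes.

\section{Generalization Bound}
Let $(x_i,y_i)_{i=1}^N$ be independent copies of $(x,y)$, let $\ell\ge0$ be a loss, and put $R(f)=\mathbb E\,\ell(y,f(x))$. For a radius $\Lambda>0$, let $\hat f=\hat w^{\mathsf T}z_M$, where
\[
\hat w\in\operatorname*{argmin}_{\|w\|_2\le\Lambda}\ \sum_{i=1}^N\ell\big(y_i,w^{\mathsf T}z_M(x_i)\big)
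\]
is the minimizer of least norm.

\begin{Assumption}\label{A1}
The risk attains a finite minimum over $\CalH_k$ at some $f_0$ with $\|f_0\|_k\le\Lambda$.
\end{Assumption}
\begin{Assumption}\label{A2}
The loss $\ell(y,u)$ is twice continuously differentiable in $u$. For $|u|\le1+\Lambda\sup_x\sqrt{k(x,x)}$ it satisfies $|\partial_u\ell|\le G$ and $0<\mu\le\partial_u^2\ell\le\mu'$.
\end{Assumption}
\begin{Assumption}\label{A3}
The input has a density bounded by $\rho_0$.
\end{Assumption}
Assumption~\ref{A2} holds for the logistic loss and for least squares with bounded outputs.

\begin{theorem}\label{thm:gen}
Under Condition~\ref{cond} and Assumptions~\ref{A1}--\ref{A3},
\[
\mathbb E\,R(\hat f)-R(f_0)\le\frac{2G^2}{\mu}\,\frac MN+C\mu'\rho_0\Lambda^2M^{-2m/D}.
\]
\end{theorem}

The accuracy $N^{-1/2}$ targeted in \cite{DTS} therefore takes $\CalO(N^{D/4m})$ features. With $M\asymp N^{D/(2m+D)}$ the excess risk is $\CalO(N^{-2m/(2m+D)})$, which is the minimax rate for regression \cite{Stone}. In both cases each data point has $\CalO(\log^DN)$ non-zero features.

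\section{Related Literature}\label{sec:lit}

{\bf Hierarchical Features:} Exact, compactly supported bases for Gauss--Markov processes in one variable appear in \cite{TT}. Tensor products of such bases are used for learning in \cite{DTS,DTS2}. Random features reach the accuracy $N^{-1/2}$ with about $\sqrt N$ features for general bounded kernels \cite{RuRo}, without a sparsity guarantee.

{\bf Operator-Adapted Wavelets and Sparse Factorizations:} Localized expansions with decaying tails are known for elliptic Gaussian fields \cite{BJR}, for Mat\'ern fields \cite{BCM}, and on the sphere \cite{BD}. Gamblets allow rough coefficients and decay exponentially \cite{OS}. They underlie the sparse Cholesky factorization of \cite{SSO}. The factorization in \cite{SKO} has $\CalO(\log^D(N/\eps))$ non-zeros per point, but it factors the inverse of the kernel matrix and so does not give sparse features. Lemari\'e-Rieusset \cite{Lem} ruled out compactly supported orthonormal divergence-free wavelets in the plane, which through stream functions is a statement about the Dirichlet energy. The bases in Theorem~\ref{thm:basis} differ from wavelet bases in having infinitely many functions per cell.

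{\bf Finite Range Decompositions:} Brydges, Guadagni and Mitter \cite{BGM} and Brydges and Talarczyk \cite{BT} use averages of local projections to write Green's functions as sums of positive kernels of finite range. Formula \eqref{eq:Phi} uses products of projections instead, as in the multiplicative Schwarz method \cite{Xu}, and the new point is the sharp bound on the singular values of each piece. The telescoping identity is the one behind Kaczmarz frames \cite{KM}. Our passage from a frame to a basis is a Naimark dilation carried out locally inside $\CalH_k$.

{\bf Low-Rank Structure of Green's Functions:} For constant coefficients, the rank in Corollary~\ref{cor:rank} is familiar from multipole expansions \cite{GR}. For rough coefficients, the bounds known to us are $\log^{D+1}(1/\eps)$ \cite{BH} and $\log^D(1/\eps)$ \cite{Ma}. Lemma~\ref{lem:shell} obtains the exponent $D-1$ by combining Widman's hole-filling \cite{Wid} with a determinant iteration. We borrow that iteration from Li's count of harmonic functions of polynomial growth \cite{Li}; see also \cite{CM}.

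\section{Conclusion}
Orthogonal, compactly supported features with $\CalO(\log^DM)$ non-zeros per point exist for every kernel with a local Sobolev inner product, and they attain the optimal approximation and learning rates. Among Mat\'ern kernels, this sparsity is available exactly in the Markov case, and convex supports cannot improve its exponent. Two questions remain open: whether non-convex supports can lower the exponents in Theorem~\ref{thm:matern}, and how quickly the features can be computed.

\appendix
\section*{Supplementary Material}

\section{Proof of Theorem~\ref{thm:basis}}
We write $\CalH$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ without the subscript $k$, and put $\gamma=1/(D-1)$. For a relatively open set $Q\subseteq X$, let $\CalH(Q)$ be the closure of the functions in $\CalH$ whose support is a compact subset of $Q$. This space is stable under smooth multipliers. By locality, it is orthogonal to every function whose support misses $Q$, and to $\CalH(Q')$ if $Q\cap Q'=\emptyset$. Let $P_t$ be the orthogonal projection onto $\CalH(Q_t)$.

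For $0<h\le1$ and $E\subseteq X$ define
\[
\|f\|_{h,E}^2=\sum_{|\beta|\le m}h^{2(|\beta|-m)}\int_E|\partial^\beta f|^2,\qquad \|f\|_h=\|f\|_{h,X}.
\]
An \emph{$h$-cutoff} is a smooth function $\chi$ with $|\partial^\beta\chi|\le Ch^{-|\beta|}$ for $|\beta|\le m$. By the Leibniz rule,
\begin{equation}\label{eq:leib}
\|\chi f\|\le C\|f\|_{h,\supp\chi}.
\end{equation}
If $f\in\CalH$ is supported in a box of radius $\CalO(h)$, the Poincar\'e and Sobolev inequalities give
\begin{equation}\label{eq:poin}
\|f\|_h\le C\|f\|,\qquad \|f\|_\infty\le Ch^\nu\|f\|.
\end{equation}
For each level $l\ge1$, fix $h_l$-cutoffs $\psi_t$, one for each cell of that level, which are supported in $B(z_t,\frac34h_l)$ and sum to $1$ on $X$.

Call an operator $F$ between Hilbert spaces \emph{rapid} if its singular values satisfy $\sigma_a(F)\le Ce^{-ca^\gamma}$, with constants independent of the cell and the level. Sums of boundedly many rapid operators are rapid. So are products of a rapid operator with uniformly bounded operators, and uniformly bounded operators of bounded rank.

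We need four lemmas.

\begin{lemma}\label{lem:shell}
Let $z$ be a grid point of level $l$, $h=h_l$ and $\rho=2^{-D-3}h$, and let $r\le h$ be a positive multiple of $\rho$. Let $\mathcal U\subseteq\CalH$ be a closed subspace of functions supported in $B(z,3h)$. Suppose $\langle u,\chi u\rangle=0$ for every $u\in\mathcal U$ and every smooth $\chi$ that vanishes near $B(z,r)$. If $\chi_0$ is an $h$-cutoff that vanishes on $B(z,r+\rho)$, then $u\mapsto\chi_0u$ is rapid on $\mathcal U$.
\end{lemma}
\begin{proof}
Let $L$ be a power of $2$ and $\delta=\rho/L$. For $0\le j\le L$ put $r_j=r+j\delta$ and
\[
e_j(u)=\|u\|^2_{h,\,X\setminus B(z,r_j)}.
\]
These quadratic forms decrease with $j$. Fix $j<L$. Up to a null set, the shell $\Sigma=B(z,r_{j+1})\setminus B(z,r_j)$ is a union of at most $CL^{D-1}$ dyadic cubes of side $\delta$.

Take a $\delta$-cutoff $\chi$ equal to $0$ on $B(z,r_j+\frac25\delta)$ and to $1$ outside $B(z,r_j+\frac35\delta)$. Take a $\delta$-cutoff $\zeta$ supported in $\Sigma$ and equal to $1$ where $\frac15\delta\le\|x-z\|_\infty-r_j\le\frac45\delta$. The hypothesis, locality and \eqref{eq:leib} give
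\[
\|\chi u\|^2=-\langle(1-\chi)u,\chi u\rangle=-\langle\zeta(1-\chi)u,\zeta\chi u\rangle\le C\|u\|^2_{\delta,\Sigma}.
\]
By \eqref{eq:poin}, $e_{j+1}(u)\le\|\chi u\|_h^2\le C\|\chi u\|^2$.

Now require $u$ to be $L^2$-orthogonal to the polynomials of degree less than $m$ on each cube of $\Sigma$. This imposes at most $N_0=\lceil CL^{D-1}\rceil$ linear conditions. Under them, the Poincar\'e inequality on each cube gives
\[
\|u\|^2_{\delta,\Sigma}\le C\sum_{|\beta|=m}\int_\Sigma|\partial^\beta u|^2\le C\big(e_j(u)-e_{j+1}(u)\big).
\]
Hence, for a constant $\vartheta<1$,
\begin{equation}\label{eq:hole}
e_{j+1}\le\vartheta e_j\quad\text{on a subspace of $\mathcal U$ of codimension at most $N_0$.}
\end{equation}

Suppose $\|\chi_0u\|\ge\sigma\|u\|$ on a subspace $\mathcal V\subseteq\mathcal U$ of dimension $2N_0$, where $\sigma>0$. By \eqref{eq:leib} and \eqref{eq:poin}, $e_L(u)\ge c\sigma^2\|u\|^2\ge c'\sigma^2e_0(u)$ on $\mathcal V$. In particular all the $e_j$ are positive definite on $\mathcal V$. The eigenvalues of $e_{j+1}$ relative to $e_j$ on $\mathcal V$ are at most $1$, and by \eqref{eq:hole} at least $N_0$ of them are at most $\vartheta$. Taking determinants in a fixed basis of $\mathcal V$,
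\[
(c'\sigma^2)^{2N_0}\le\frac{\det e_L}{\det e_0}=\prod_{j<L}\frac{\det e_{j+1}}{\det e_j}\le\vartheta^{LN_0}.
\]
So $\sigma\le C\vartheta^{L/4}$. By the max--min principle, the singular value of index $2N_0$ is at most $C\vartheta^{L/4}$. Since $N_0\asymp L^{D-1}$, the lemma follows.
\end{proof}

The \emph{sweep} of level $l\ge1$ is the product of the operators $I-P_t$ over the cells of that level, applied in increasing order of $t$. The factors of one color $\mathsf c$ multiply to $I-P_{\mathsf c}$, where $P_{\mathsf c}$ is the sum of their mutually orthogonal projections. Applying $I-P_{\mathsf c}$ enlarges a support by at most $2h_l$.

\begin{lemma}\label{lem:sweep}
The sweep of level $l$ is rapid on the functions supported in a given box of radius $\CalO(h_l)$.
\end{lemma}
\begin{proof}
Write $h=h_l$ and $\rho=2^{-D-3}h$. Such a function $f$ is a sum of boundedly many pieces $\psi_tf$, and $\|\psi_tf\|\le C\|f\|$ by \eqref{eq:leib} and \eqref{eq:poin}. It therefore suffices to treat functions supported in $B(z_t,\frac34h)$.

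Let $f$ be supported in $B(z_t,r)$, where $r\le h$ is a multiple of $\rho$, and put $u=P_{\mathsf c}f$. Then $u$ is supported in $B(z_t,3h)$. If $\chi$ vanishes near $B(z_t,r)$, then $\chi u$ lies in the range of $P_{\mathsf c}$, so $\langle u,\chi u\rangle=\langle f,\chi u\rangle=0$. Lemma~\ref{lem:shell} thus applies to the closure of the space of these $u$. Choose $\chi_0$ as there, equal to $1$ outside $B(z_t,r+2\rho)$, and write
\[
(I-P_{\mathsf c})f=\big[f-(1-\chi_0)u\big]-\chi_0u .
\]
The last term is a rapid operator applied to $f$. The bracket is a bounded operator applied to $f$, and it is supported in $B(z_t,r+2\rho)$.

Start from $r=\frac34h$ and repeat this splitting on the bracket for each color that precedes the color of $Q_t$. There are fewer than $2^D$ such colors, so the final bracket is supported in a box about $z_t$ of radius less than $h$. It belongs to $\CalH(Q_t)$ and is annihilated by the next factor. Only the rapid terms remain.
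\end{proof}

We now set aside the hat functions. Let $U=\{x\in(0,1)^D:k(x,x)>0\}$, an open set. If $Q_t$ misses $U$ then $\CalH(Q_t)=0$, and all spaces attached to that cell below are taken to be zero.

\begin{lemma}\label{lem:hats}
There is an orthonormal family $\{\eta_{t,b}\}$, indexed by $b\ge1$ and by the cells $Q_t$, $t\ge1$, that meet $U$, with the following properties. Let $\CalH'$ be its orthogonal complement, let $V_t=\CalH(Q_t)\cap\CalH'$, and let $P_t'$ be the projection onto $V_t$.
\begin{enumerate}
\item[(a)] $\eta_{t,b}\in\CalH(Q_t)$, $\|\eta_{t,b}\|_\infty\le h_{l_t}^\nu e^{-b}$, and $V_t$ is infinite-dimensional.
\item[(b)] The restriction of $P_t-P_t'$ to $\CalH'$ has rank at most one.
\end{enumerate}
\end{lemma}
\begin{proof}
For an open dyadic cube $R$ with $\overline R\subset U$ and center $x_R$, let $\eta_R$ be the normalized projection of $k(\cdot,x_R)$ onto $\CalH(R)$. This projection is non-zero by Condition~\ref{cond}(b). Put $\Sigma_R=\partial R\cup\{x_R\}$. A connected relatively open set $Q$ that misses $\Sigma_R$ is either disjoint from $R$ or contained in $R\setminus\{x_R\}$. In the second case the reproducing property applies, so in both cases
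\begin{equation}\label{eq:hatperp}
\eta_R\perp\CalH(Q).
\end{equation}

Choose cubes $R_1,R_2,\dots$ of decreasing side length, so that the $\ell_\infty$ distance from $R_i$ to $\bigcup_{j<i}\Sigma_{R_j}$ is at least the side of $R_i$. That union is closed and nowhere dense. Hence $R_i$ can be placed in any prescribed cell that meets $U$, and can be made as small as we wish. The hats $\eta_{R_i}$ are orthonormal by \eqref{eq:hatperp}.

Enumerate the pairs $(t,b)$ and choose two cubes in $Q_t$ for each pair. Take them small enough that \eqref{eq:poin} gives the bound in (a). One of the two hats is $\eta_{t,b}$. The other is left out of the family and therefore lies in $V_t$. This proves (a).

Say that $R_i$ \emph{crosses} $Q_t$ if $\eta_{R_i}$ is neither in $\CalH(Q_t)$ nor orthogonal to it. A dyadic cube of side at most $h_{l_t}$ is contained in $Q_t$ or disjoint from it. So a crossing cube $R_i$ has side at least $2h_{l_t}$, and by \eqref{eq:hatperp} the set $\Sigma_{R_i}$ meets $Q_t$. Two crossing cubes $R_j,R_i$ with $j<i$ would put $R_i$ at distance less than $2h_{l_t}$ from $\Sigma_{R_j}$, contrary to their choice. Thus at most one cube crosses $Q_t$.

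For $f\in\CalH'$, the function $P_tf$ is orthogonal to every non-crossing member of the family. Under at most one linear condition on $f$ it therefore lies in $V_t$, and then $P_t'f=P_tf$. This proves (b).
\end{proof}

Define the \emph{modified sweep} using $P_t'$ in place of $P_t$. It preserves $\CalH'$, and it too enlarges supports by at most $2h_l$ per color. On functions supported in a box of radius $\CalO(h_l)$, only boundedly many factors of either sweep act non-trivially. Over these factors,
\[
\prod_u(I-P'_u)-\prod_u(I-P_u)=\sum_u\ \prod_{u'>u}(I-P_{u'})\,(P_u-P'_u)\prod_{u'<u}(I-P'_{u'}),
\]
which has bounded rank on $\CalH'$ by Lemma~\ref{lem:hats}(b). Hence \emph{Lemma~\ref{lem:sweep} also holds for the modified sweep on $\CalH'$.}

\begin{lemma}\label{lem:conv}
Let $f_t\in\CalH'$. For $u>t$ put $g_u=P'_uf_{u-1}$ and $f_u=f_{u-1}-g_u$, and let $f^{(l)}$ be the value of $f_u$ at the end of level $l$. Then $f^{(l)}$ converges in $\CalH$ to a limit $f_\infty$, and $\|f^{(l)}-f_\infty\|_{L^2}\le Ch_l^m\|f_t\|$ for $l\ge l_t$.
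\end{lemma}
\begin{proof}
Assume $\|f_t\|=1$ and put $d_l^2=\sum_{l_u=l}\|g_u\|^2$. By Pythagoras, $\sum_ld_l^2\le1$. We repeatedly use that functions $p_u\in\CalH(Q_u)$ of a single level satisfy $\|\sum p_u\|^2\le2^D\sum\|p_u\|^2$.

Fix $l>l_t$ and $l''\ge l+2$. Let $w=f^{(l+1)}-f^{(l'')}$, which is the sum of the $g_u$ of levels $l+2,\dots,l''$. For each cell $Q_s$ of level $l$ define
\[
w_s=\sum_{l+2\le l_u\le l''}\psi_s(z_u)\,g_u .
\]
Then $\sum_sw_s=w$. Also $w_s\in V_s$, because $\psi_s(z_u)\ne0$ implies $Q_u\subseteq Q_s$.

The Leibniz rule and \eqref{eq:poin} give $\|(\psi_s(z_u)-\psi_s)g_u\|\le C2^{l-l_u}\|g_u\|$, and for each $u$ the left side vanishes for all but boundedly many $s$. Hence
\[
\Big(\sum_s\|w_s-\psi_sw\|^2\Big)^{1/2}\le C\sum_{l'\ge l+2}2^{l-l'}d_{l'}\le C.
\]
Applying \eqref{eq:poin} to the derivatives of order less than $m$ of each $g_u$ gives likewise $\|w\|_{h_l}\le C\|w\|+C\sum_{l'\ge l+2}2^{l-l'}d_{l'}\le C$. So $\sum_s\|\psi_sw\|^2\le C$ by \eqref{eq:leib}, and therefore $\sum_s\|w_s\|^2\le C$.

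Just after a color of level $l$ has been processed, the current function is orthogonal to every $V_s$ of that color. It differs from $f^{(l+1)}$ by at most $C(d_l+d_{l+1})$ in norm. Thus $\sum_s\|P'_sf^{(l+1)}\|^2\le C(d_l+d_{l+1})^2$. Since $\|f^{(l+1)}-w\|\le\|f^{(l+1)}\|$, we conclude that
\[
\|w\|^2\le2\langle f^{(l+1)},w\rangle=2\sum_s\langle P'_sf^{(l+1)},w_s\rangle\le C(d_l+d_{l+1}).
\]
The right side tends to $0$, so the sequence is Cauchy. Finally, \eqref{eq:poin} gives $\|f^{(l)}-f_\infty\|_{L^2}\le C\sum_{l'>l}h_{l'}^md_{l'}\le Ch_l^m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basis}]
\emph{A unitary map.} Put $V_0=\CalH'$. Given $v_t\in V_t$ for $t\ge0$, finitely many of them non-zero, set $f_0=v_0$ and
\[
g_u=P'_uf_{u-1},\qquad f_u=f_{u-1}-g_u+v_u\qquad(u\ge1).
\]
The step $(f_{u-1},v_u)\mapsto(f_u,g_u)$ exchanges two copies of $V_u$, so it is a unitary map of $\CalH'\oplus V_u$. By Lemma~\ref{lem:conv}, $(v_t)\mapsto(f_\infty,(g_u))$ extends to an isometry
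\[
\mathcal W:\ \bigoplus_{t\ge0}V_t\ \longrightarrow\ \CalH'\oplus\bigoplus_{u\ge1}V_u .
\]

We claim that $\mathcal W$ is onto. Let $T$ be the last index of a level $l$. The first $T$ steps are invertible, so $(f_T,g_1,\dots,g_T)$ can be prescribed arbitrarily with $v_t=0$ for $t>T$. Taking $f_T=0$ shows that the range, which is closed, contains $0\oplus\bigoplus_uV_u$. Taking $f_T=f\in\CalH'$ then shows that it contains $(f_\infty,0)$, where $\|f_\infty\|\le\|f\|$ and $\|f-f_\infty\|_{L^2}\le Ch_l^m\|f\|$. As $l\to\infty$ these vectors converge weakly to $(f,0)$. This proves the claim.

By Lemma~\ref{lem:hats}(a), there is a unitary map $J_u$ from $V_u$ onto the closed span of $\{\eta_{u,b}\}_{b\ge1}$. Consequently
\[
\Psi\big((v_t)\big)=f_\infty+\sum_{u\ge1}J_ug_u
\]
is a unitary map from $\bigoplus_tV_t$ onto $\CalH$. It sends any choice of orthonormal bases of the spaces $V_t$ to an orthonormal basis of $\CalH$.

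\emph{Supports.} Take a single input $v\in V_t$, and write $l=l_t$ and $h=h_l$. All the functions $f_u$, and all the cells $Q_u$ with $g_u\ne0$, stay within distance
\[
h+\sum_{l'\ge l}2^D\cdot2h_{l'}\le2^{D+3}h
\]
of $z_t$. Since $J_ug_u\in\CalH(Q_u)$, the function $\Psi v$ is supported in $Q_t^*$.

\emph{Decay.} Let $T$ be the last index of level $l+1$ and split
\[
\Psi v=\sum_{t<u\le T}J_ug_u+\Big(f_\infty+\sum_{u>T}J_ug_u\Big).
\]
The second part has norm $\|f_T\|$ and is supported in $Q_t^*$, so its supremum is at most $Ch^\nu\|f_T\|$. The map $v\mapsto f_T$ contains the modified sweep of level $l+1$ and is therefore rapid. Thus, for each $a\ge1$, we have $\|f_T\|\le Ce^{-ca^\gamma}\|v\|$ under at most $a$ linear conditions on $v$.

In the first part, only boundedly many of the maps $v\mapsto g_u$ are non-zero. For each of them require $J_ug_u\perp\eta_{u,1},\dots,\eta_{u,a}$. Lemma~\ref{lem:hats}(a) then gives $\|J_ug_u\|_\infty\le Ch^\nu e^{-a}\|v\|$. As $\gamma\le1$,
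\begin{equation}\label{eq:gelfand}
\|\Psi v\|_\infty\le Ch^\nu e^{-ca^\gamma}\|v\|
\end{equation}
on a closed subspace of $V_t$ of codimension at most $Ca$.

Let $Y_i$ be the intersection of these subspaces for $a=1,2,4,\dots,2^i$. Its codimension is at most $C2^i$, and $\bigcap_iY_i=0$ because $\Psi$ is injective. List orthonormal bases of $V_t\ominus Y_0$, $Y_0\ominus Y_1,\dots$ in turn as $v_{t,1},v_{t,2},\dots$, and put $\phi_{t,a}=\Psi v_{t,a}$. Then $v_{t,a}\in Y_i$ whenever $a>C2^i$, so \eqref{eq:gelfand} gives \eqref{eq:decay}. For the boundedly many remaining values of $a$, use \eqref{eq:poin}.
\end{proof}

If no hats are set aside, the same argument shows that $\mathcal W$ is unitary with $\CalH'=\CalH$, and that the operators $\Phi_t:v\mapsto f_\infty$ of \eqref{eq:Phi} are rapid. Their left singular vectors, scaled by the singular values, then form a tight frame satisfying \eqref{eq:exp} and \eqref{eq:decay}. The hats are needed only for property 3.

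\section{Proof of Theorem~\ref{thm:design}}
The number of cells of level $l$ that meet $U$ is of order $2^{lD}$. Hence
\[
c\,2^{nD}\le|S_n|\le C\sum_{l\le n}2^{lD}(n-l+1)^{D-1}\le C2^{nD},
\]
and the overlap of $S_n$ is at most $C\sum_{l\le n}a_l\le C(n+1)^D$. We may assume $M\ge|S_0|$. Choose $n$ with $|S_n|\le M<|S_{n+1}|$. Then $2^{nD}\asymp M$, and the bound on the overlap follows.

Put $a_l=0$ for $l>n$ and $\tau_l^2=\max_{l_t=l}\sum_{a>a_l}\|\phi_{t,a}\|_\infty^2$. If $\kappa$ is large enough, \eqref{eq:decay} gives
\[
\tau_l\le C\,2^{-\nu l}\,2^{-(m+1)\max\{n-l,0\}}.
\]
The omitted features therefore satisfy $\sum\phi_{t,a}(x)^2\le C\sum_l\tau_l^2\le C2^{-2\nu n}$. The kernel bound follows from \eqref{eq:exp} and the Cauchy--Schwarz inequality.

Now expand $f=\sum c_{t,a}\phi_{t,a}$. The omitted terms of a cell of level $l$ sum to a function that is supported in $Q_t^*$ and bounded by $\tau_l(\sum_ac_{t,a}^2)^{1/2}$. The boxes of level $l$ have bounded overlap and volume at most $C2^{-lD}$. Hence
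\[
\|f-\mathcal P_Mf\|_{L^2}\le C\sum_l2^{-lD/2}\tau_l\,\|f\|_k\le C2^{-mn}\|f\|_k. \tag*{$\square$}
\]

\section{Proof of Theorem~\ref{thm:matern}}
In this section $|\cdot|$ is the Euclidean norm of a vector, the volume of a region, or the size of a finite set.

\begin{proof}[Proof of (i)]
It suffices to obtain, for each large $n$, uniform error $C4^{-\nu n}$ with $C2^{nD}$ features and overlap $Cn^e$.

\emph{Integer order $\alpha=m$.} The RKHS on $\Real^D$ is $H^m(\Real^D)$, with a constant multiple of the local form of $(1-\Delta)^m$. Split it orthogonally as $H_0^m(O)\oplus\mathcal U$, where $O=(-1,2)^D$. After rescaling, the first summand satisfies Condition~\ref{cond}, and Theorem~\ref{thm:design} applies to its kernel.

Every $u\in\mathcal U$ satisfies $\langle u,\chi u\rangle=0$ for $\chi\in C_c^\infty(O)$. Fix a smooth $\chi_0$ equal to $1$ on $X$ and supported in $[-\frac14,\frac54]^D$. Repeat the proof of Lemma~\ref{lem:shell} with $h=1$ and with inside and outside exchanged, so that $e_j$ is the squared $H^m$ norm on cubes shrinking from $[-\frac12,\frac32]^D$ to $[-\frac14,\frac54]^D$. It shows that $u\mapsto\chi_0u$ is rapid on $\mathcal U$. Its right singular vectors $u_a$ satisfy $\sup_X|u_a|\le Ce^{-ca^\gamma}$, and its null vectors vanish on $X$. So $Cn^{D-1}$ further features, each assigned the cube $X$, approximate the kernel of $\mathcal U$.

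\emph{Any order.} Put $g_t(x,u)=(\pi t)^{-D/4}e^{-|x-u|^2/2t}$, so that
\[
\int_{\Real^D} g_t(x,u)g_t(x',u)\,du=e^{-|x-x'|^2/4t}.
\]
Split \eqref{eq:matern} into bands $4^{-l}\le t<4^{1-l}$. Band $l$ has mass at most $C4^{-\nu l}$. Discarding the bands outside $-\log_2n\le l\le n$ costs at most $C4^{-\nu n}$.

In band $l$, put $b=\kappa(n-l+1)$ and tile $\Real^D$ by cubes $Q$ of side $C\sqrt b\,2^{-l}$. For $u\in Q$, let $\tilde g_t(x,u)=0$ when $x$ is outside the tripled cube $3Q$. When $x\in3Q$, the exponent $|x-u|^2/2t$ is $\CalO(b)$, and we define $\tilde g_t$ by replacing the exponential with its Taylor polynomial of degree $\lceil C'b\rceil$. Taking $C$ and then $C'$ large gives $\|g_t(x,\cdot)-\tilde g_t(x,\cdot)\|_{L^2}\le e^{-b}$ for all $x$. For large $\kappa$ the total error is at most $C\sum_l4^{-\nu l}e^{-\kappa(n-l+1)}\le C4^{-\nu n}$.

Integrating $\tilde g_t(x,u)\tilde g_t(x',u)$ over $u\in Q$ and over the band gives a positive semidefinite kernel. It is supported on $3Q\times3Q$ and is a polynomial of degree $\CalO(b)$ there, so it has $\CalO(b^D)$ features. The overlap is at most $C\sum_lb^D\le Cn^{D+1}$, and at most $C\sum_l(1+2^{lD})b^D\le C2^{nD}$ features meet $X$.
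\end{proof}

The lower bounds rest on the following lemma. Let $G_p=\{0,\frac1{8p},\frac2{8p},\dots,1\}^D$ and $C_1=8+D/(2\nu)$.

\begin{lemma}\label{lem:rank}
There are $\delta_0,p_0>0$ with the following property. Let $\delta\le\delta_0$, let $p\ge p_0$ be an integer, and let $\delta^{p/2\nu}\le r\le\delta$. Let the points of $Y\subset[\frac14,\frac34]^D$ be at mutual distance at least $r/\delta$, and let $r\le|v|\le2r$. Put
\[
A=Y+v+\delta rG_p,\qquad A'=Y+\delta rG_p .
\]
If a feature map for $k_\nu$ has uniform error at most $\delta^{C_1p}$, then at least $c|Y|p^{e-1}$ of its features vanish identically on neither $A$ nor $A'$.
\end{lemma}
\begin{proof}
Write $k_\nu(x,x')=K(x-x')$, and use orthonormal coordinates in which $v=(|v|,0,\dots,0)$. Let $m'=\lceil\alpha\rceil-1$ and $\theta=\alpha-m'\in(0,1]$, and assume $p\ge\max\{m',D\}$.

The Fourier transform of $(1-\Delta)^{m'}K$ is a positive multiple of $(1+|\cdot|^2)^{-\theta}$. Invert it in the first variable, using $\lambda^{-\theta}=c\int_0^\infty t^{-\theta}(\lambda+t)^{-1}dt$ if $\theta<1$. For $x=(x_1,\bar x)$ with $x_1>0$ this gives
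\begin{equation}\label{eq:KL}
(1-\Delta)^{m'}K(x)=\int e^{-\omega x_1+\mathrm i\,\xi\cdot\bar x}\,d\sigma(\omega,\xi),\qquad \omega>0,\ \xi\in\Real^{D-1}.
\end{equation}
If $\theta=1$, then $d\sigma=c\,d\xi/\omega$ on the surface $\omega^2=1+|\xi|^2$. If $\theta<1$, then $d\sigma=c\,(\omega^2-1-|\xi|^2)^{-\theta}d\omega\,d\xi$ on the region above that surface. In both cases the support of $\sigma$ has dimension $e-1$.

Let $\mathcal I$ be the set of multi-indices $\beta$ with $p\le|\beta|\le2p$, restricted to $\beta_1=0$ if $\theta=1$. Then $|\mathcal I|\asymp p^{e-1}$. Put $\mathsf D=\frac rp(-\partial_1,-\mathrm i\partial_2,\dots,-\mathrm i\partial_D)$ and define a square matrix indexed by $Y\times\mathcal I$:
\[
H_{(y,\beta),(y',\beta')}=r^{2m'}(1-\Delta_x)^{m'}\,\mathsf D_x^\beta\,(-\mathsf D_{x'})^{\beta'}K(x-x')\Big|_{x=y+v,\ x'=y'} .
\]

\emph{Diagonal blocks.} By \eqref{eq:KL}, the block with $y=y'$ is the matrix of the quadratic form
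\[
P\ \longmapsto\ r^{2m'}\int\big|P(r\omega/p,\,r\xi/p)\big|^2e^{-\omega|v|}\,d\sigma
\]
on polynomials $P$ with exponents in $\mathcal I$. Restrict the integral to $r\xi/p\in[0,1]^{D-1}$ and, if $\theta<1$, to $r\omega/p\in[D+1,D+2]$. There $e^{-\omega|v|}\ge C^{-p}$, and in the rescaled variables $\sigma$ has density at least $c(p/r)^{D-2\theta}$. The $L^2$ norm of a polynomial of degree at most $2p$ on a fixed box is at least $C^{-p}$ times the norm of its coefficient vector, as one sees by expanding in Legendre polynomials. Since $2m'+2\theta-D=2\nu$, the smallest eigenvalue of each diagonal block is at least
\begin{equation}\label{eq:diag}
C^{-p}r^{2\nu}\ge C^{-p}\delta^p .
\end{equation}

\emph{Off-diagonal blocks.} By \eqref{eq:matern}, $K$ extends holomorphically, with $|K|\le1$, to the complex ball of radius $|x|/2$ about any real $x\ne0$. Put $d=|y+v-y'|$, which is at least $r$ in every block. Cauchy's estimates bound the entries of the block $(y,y')$ by $C^p(r/d)^{2p}$. For $y\ne y'$ we have $d\ge|y-y'|/2$. Summing over the separated set $Y$, with $2p>D$, shows that the off-diagonal part has row and column sums, and hence norm, at most $C^p\delta^{2p}$.

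\emph{Replacing derivatives by values.} Before differentiating, replace $K(x-x')$ by its tensor Lagrange interpolant on $(y+v+\delta rG_p)\times(y'+\delta rG_p)$. The Lagrange polynomials of $G_p$ are bounded by $C^p$ on the unit complex polydisc, and the total order of differentiation is at most $6p$. So each row of $H$ now corresponds to a combination of evaluations on $A$, and each column to a combination of evaluations on $A'$. The product of the $\ell_1$ norms of their coefficients is at most $C^p\delta^{-6p}$.

Interpolation reproduces the Taylor polynomial of degree $8p$ at $(y+v,y')$, and the remainder on the grids is at most $(C\delta r/d)^{8p}$. Each entry therefore changes by at most $C^p\delta^{2p}(r/d)^{8p}$, and the matrix changes by at most $C^p\delta^{2p}$ in norm.

\emph{Replacing the kernel.} Finally replace the values of $k_\nu$ by those of $z(x)^{\mathsf T}z(x')$. Since $|Y|\le Cr^{-D}\le C\delta^{-pD/2\nu}$, the matrix changes by at most $|Y||\mathcal I|\,C^p\delta^{-6p}\delta^{C_1p}\le C^p\delta^{2p}$ in norm.

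For $\delta_0$ small, the three perturbations together are smaller than \eqref{eq:diag}. The resulting matrix thus has full rank $|Y||\mathcal I|$. It is a sum of matrices of rank at most one, one for each feature, and a feature that vanishes on $A$ or on $A'$ contributes zero.
\end{proof}

If a map has overlap $s$ with respect to sets $E_i$, integration over $X$ gives
\begin{equation}\label{eq:vol}
\sum_i|E_i\cap X|\le s .
\end{equation}

\begin{proof}[Proof of (ii)]
Fix a small $\delta\le\delta_0$ and let $p$ be the largest integer with $\delta^{C_1p}\ge\eps$, so that $p\asymp\log(1/\eps)$. There are at least $cp$ dyadic values of $r$ in $[\delta^{p/2\nu},\delta]$. For each of them apply Lemma~\ref{lem:rank} with a maximal set $Y$, for which $|Y|\ge cr^{-D}$.

The sets $A$ and $A'$ lie in $[\frac18,\frac78]^D$ and are at distance at least $r/2$. A cube $E_i$ meeting both therefore has $|E_i\cap X|\ge c'r^D$. By \eqref{eq:vol} and a geometric sum,
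\[
s\ge c\sum_rr^D\,\#\{i:|E_i\cap X|\ge c'r^D\}\ge c\sum_rp^{e-1}\ge cp^e. \qedhere
\]
\end{proof}

\begin{proof}[Proof of (iii)]
We may assume that the convex sets $E_i$ lie in $X$. Let $p$ be the largest integer such that $\delta=p^{-2D-2}$ satisfies $\delta^{C_1p}\ge\eps$. Then $p\asymp\log(1/\eps)/\log\log(1/\eps)$. Fix $r=\delta^{3j}$ with $1\le j\le p/(6\nu)$. Draw $x$ uniformly from $[\frac14,\frac12]^D$ and, independently, $v$ uniformly from $\{r\le|v|\le2r\}$. Apply Lemma~\ref{lem:rank} to the $p$ points
\[
Y=\{x+(br/\delta,0,\dots,0):\ b=0,\dots,p-1\}.
\]

We bound the probability that a convex set $E$ of inradius $\varrho$ meets both $A$ and $A'$. We use two facts. The $\lambda\varrho$-neighborhood of $E$ has volume at most $(1+\lambda)^D|E|$, by dilation about the center of an inscribed ball. Also $E$ lies in a slab of width $C\varrho$, by John's theorem.
\begin{itemize}
\item If $\varrho\ge pr/\delta$, then $x$ must lie within $2\varrho$ of $E$. The probability is at most $C|E|$.
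\item If $\delta r\le\varrho<pr/\delta$, then one of the $p$ points of $Y$ must lie within $\sqrt D\varrho$ of $E$. The probability is at most $Cp|E|$.
\item If $\varrho<\delta r$, consider one point of $A'$ and one point of $A$. The first lies in $E$ with probability at most $C|E|$. Given $x$, the second lies in the slab with probability at most $C\delta$. There are at most $Cp^{2D+2}=C/\delta$ pairs, so the probability is at most $C|E|$.
\end{itemize}
Let $W_j$ be the total volume of the sets $E_i$ with inradius in $[\delta r,pr/\delta)$. Taking expectations in Lemma~\ref{lem:rank} and using \eqref{eq:vol},
\[
cp^e\le Cs+CpW_j .
\]
These intervals are disjoint for different $j$, so $\sum_jW_j\le s$, and some $j$ has $W_j\le Cs/p$. For that $j$ the display gives $s\ge cp^e$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gen}}
We bound the estimation error by the average-stability argument of \cite{GS}. Take $N+1$ samples, and write $z_i=z_M(x_i)$, $\ell_i(w)=\ell(y_i,w^{\mathsf T}z_i)$ and $A=\sum_iz_iz_i^{\mathsf T}$. Since $\|z_i\|_2^2\le k(x_i,x_i)$, Assumption~\ref{A2} applies on the ball $\|w\|_2\le\Lambda$. Let $\bar w$ minimize $\sum_j\ell_j$ over this ball, and let $w_i$ be our estimator computed without sample $i$.

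Put $\Delta_i=\ell_i(w_i)-\ell_i(\bar w)$ and $q_i^2=(w_i-\bar w)^{\mathsf T}A(w_i-\bar w)$. Strong convexity and the optimality of $\bar w$ and $w_i$ give
\[
\frac\mu2q_i^2\le\sum_j\big(\ell_j(w_i)-\ell_j(\bar w)\big)\le\Delta_i\le G\,(z_i^{\mathsf T}A^+z_i)^{1/2}\,q_i .
\]
Hence $\Delta_i\le2G^2\mu^{-1}z_i^{\mathsf T}A^+z_i$, and $\sum_i\Delta_i\le2G^2M/\mu$. We have $\mathbb E\,\ell_i(w_i)=\mathbb E\,R(\hat f)$, and by orthonormality the coefficient vector of $\mathcal P_Mf_0$ lies in the ball. Averaging over $i$ gives
\[
\mathbb E\,R(\hat f)\le R(\mathcal P_Mf_0)+\frac{2G^2M}{\mu(N+1)} .
\]
Since $f_0$ minimizes $R$ over $\CalH_k$, the first-order term of $R$ at $f_0$ vanishes. By Theorem~\ref{thm:design},
\[
R(\mathcal P_Mf_0)-R(f_0)\le\tfrac12\mu'\rho_0\|f_0-\mathcal P_Mf_0\|_{L^2}^2\le C\mu'\rho_0\Lambda^2M^{-2m/D}. \tag*{$\square$}
\]

\begin{thebibliography}{99}\small
\bibitem{RR} A. Rahimi and B. Recht, ``Random features for large-scale kernel machines,'' \emph{NIPS}, 2007.
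\bibitem{WS} C. Williams and M. Seeger, ``Using the Nystr\"om method to speed up kernel machines,'' \emph{NIPS}, 2000.
\bibitem{DTS} L. Ding, R. Tuo, and S. Shahrampour, ``Generalization guarantees for sparse kernel approximation with entropic optimal features,'' arXiv:2002.04195, 2020.
\bibitem{LRL} F. Lindgren, H. Rue, and J. Lindstr\"om, ``An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach,'' \emph{J. R. Stat. Soc. B}, vol. 73, 2011.
\bibitem{BJR} A. Benassi, S. Jaffard, and D. Roux, ``Elliptic Gaussian random processes,'' \emph{Rev. Mat. Iberoam.}, vol. 13, 1997.
\bibitem{OS} H. Owhadi and C. Scovel, \emph{Operator-Adapted Wavelets, Fast Solvers, and Numerical Homogenization}. Cambridge University Press, 2019.
\bibitem{Lem} P. G. Lemari\'e-Rieusset, ``Un th\'eor\`eme d'inexistence pour les ondelettes vecteurs \`a divergence nulle,'' \emph{C. R. Acad. Sci. Paris S\'er. I}, vol. 319, 1994.
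\bibitem{SSO} F. Sch\"afer, T. J. Sullivan, and H. Owhadi, ``Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity,'' \emph{Multiscale Model. Simul.}, vol. 19, 2021.
\bibitem{Pitt} L. D. Pitt, ``A Markov property for Gaussian processes with a multidimensional parameter,'' \emph{Arch. Ration. Mech. Anal.}, vol. 43, 1971.
\bibitem{Pinkus} A. Pinkus, \emph{$n$-Widths in Approximation Theory}. Springer, 1985.
\bibitem{Stone} C. J. Stone, ``Optimal global rates of convergence for nonparametric regression,'' \emph{Ann. Statist.}, vol. 10, 1982.
\bibitem{TT} T. Taillefumier and J. Touboul, ``Multi-resolution Schauder approach to multidimensional Gauss-Markov processes,'' arXiv:1009.0533, 2010.
\bibitem{DTS2} L. Ding, R. Tuo, and S. Shahrampour, ``A sparse expansion for deep Gaussian processes,'' arXiv:2112.05888, 2021.
\bibitem{RuRo} A. Rudi and L. Rosasco, ``Generalization properties of learning with random features,'' \emph{NIPS}, 2017.
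\bibitem{BCM} M. Bachmayr, A. Cohen, and G. Migliorati, ``Representations of Gaussian random fields and approximation of elliptic PDEs with lognormal coefficients,'' \emph{J. Fourier Anal. Appl.}, vol. 24, 2018.
\bibitem{BD} M. Bachmayr and A. Djurdjevac, ``Multilevel representations of isotropic Gaussian random fields on the sphere,'' arXiv:2011.06987, 2020.
\bibitem{SKO} F. Sch\"afer, M. Katzfuss, and H. Owhadi, ``Sparse Cholesky factorization by Kullback--Leibler minimization,'' \emph{SIAM J. Sci. Comput.}, vol. 43, 2021.
\bibitem{BGM} D. Brydges, G. Guadagni, and P. K. Mitter, ``Finite range decomposition of Gaussian processes,'' \emph{J. Stat. Phys.}, vol. 115, 2004.
\bibitem{BT} D. Brydges and A. Talarczyk, ``Finite range decompositions of positive-definite functions,'' \emph{J. Funct. Anal.}, vol. 236, 2006.
\bibitem{Xu} J. Xu, ``Iterative methods by space decomposition and subspace correction,'' \emph{SIAM Rev.}, vol. 34, 1992.
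\bibitem{KM} S. Kwapie\'n and J. Mycielski, ``On the Kaczmarz algorithm of approximation in infinite-dimensional spaces,'' \emph{Studia Math.}, vol. 148, 2001.
\bibitem{GR} L. Greengard and V. Rokhlin, ``A fast algorithm for particle simulations,'' \emph{J. Comput. Phys.}, vol. 73, 1987.
\bibitem{BH} M. Bebendorf and W. Hackbusch, ``Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients,'' \emph{Numer. Math.}, vol. 95, 2003.
\bibitem{Ma} C. Ma, ``A unified framework for multiscale spectral generalized FEMs and low-rank approximations to multiscale PDEs,'' arXiv preprint, 2023.
\bibitem{Wid} K.-O. Widman, ``H\"older continuity of solutions of elliptic systems,'' \emph{Manuscripta Math.}, vol. 5, 1971.
\bibitem{Li} P. Li, ``Harmonic sections of polynomial growth,'' \emph{Math. Res. Lett.}, vol. 4, 1997.
\bibitem{CM} T. H. Colding and W. P. Minicozzi II, ``Weyl type bounds for harmonic functions,'' \emph{Invent. Math.}, vol. 131, 1998.
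\bibitem{GS} A. Gonen and S. Shalev-Shwartz, ``Average stability is invariant to data preconditioning. Implications to exp-concave empirical risk minimization,'' \emph{J. Mach. Learn. Res.}, vol. 18, 2018.
\end{thebibliography}

\end{document}
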